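# A SHORT PROOF OF THE ITERATION BOUND OF A FULL-NEWTON STEP ALGORITHM FOR THE GENERAL FISHER MARKET EQUILIBRIUM PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the iteration bound stated by Fu, Chi, Guo and Wen for a full-Newton step method for the general Fisher market equilibrium problem. As in their theorem, the weight vector $w$ is positive and the strictly feasible starting point satisfies $x^0s^0\ge w$. We keep their update parameter and their constants, and we use the Newton direction prescribed in their pseudocode. The proof rests on the fact that each step halves the distance from $xs$ to its target. Their text also introduces a different, kernel-based direction. We show that the bound is false for that direction, and true for that direction divided by two.

*2020 Mathematics Subject Classification.* 90C33, 90C51.

*Key words and phrases.* Fisher market equilibrium, weighted linear complementarity problem, full-Newton step, iteration bound.

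## 1. Introduction

The weighted linear complementarity problem (wLCP) was introduced by Potra [9] as a model for equilibrium problems. He analyzed two interior-point methods for the monotone case. Methods that take only full Newton steps, and so need no line search, were later studied for monotone wLCP by Asadi et al. [1] and for $P_*(\kappa)$-wLCP in [2, 3].

The Fisher market is a basic application [9, 11]. Consumers with fixed budgets and linear utilities share a fixed supply of goods. Eisenberg and Gale [5] showed that the equilibrium maximizes the budget-weighted sum of the logarithms of the utilities. Their program has the form

$$\max\Big\{\sum_{i=1}^n w_i\log x_i:\ Ax=b,\ x\ge0\Big\}.$$

Fu, Chi, Guo and Wen [6] call this the general Fisher problem when the data are arbitrary and $A\in\mathbb R^{m\times n}$ has full row rank. Its optimality conditions are the case $c=0$ of the wLCP

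$$Ax=b,\qquad A^Ty+s=c,\qquad xs=w,\qquad x,s\ge0. \tag{1.1}$$

We allow any $c\in\mathbb R^n$.

The main result of [6] is its Theorem 3.9. Let $(x^0,y^0,s^0)$ be strictly feasible with $x^0s^0\ge w$, and put

$$\beta=\|x^0s^0-w\|,\qquad \gamma=\min w.$$

The theorem asserts that Algorithm 1 of [6], with the update parameter (2.4) below, reaches $\|xs-w\|\le\varepsilon$ within

$$\frac{116\beta+39\gamma}{6\gamma}\,\log\frac{\frac12\max(x^0s^0)+\beta}{\varepsilon}+1 \tag{1.2}$$

iterations. This statement requires $\gamma>0$, which we assume throughout. In particular, neither it nor our results cover the zero weights that occur in the original Eisenberg–Gale program.

## 2. Preliminaries

The strictly feasible set of (1.1) is

$$\mathcal F^0=\{(x,y,s):\ Ax=b,\ A^Ty+s=c,\ x>0,\ s>0\}.$$

Fix $(x^0,y^0,s^0)\in\mathcal F^0$ with $x^0s^0\ge w$. The targets for the product $xs$ are $w(t)=tx^0s^0+(1-t)w$. For $0\le t'\le t\le1$ they satisfy

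$$w(t)\ge w(t')\ge\gamma e,\qquad \|w(t)-w(t')\|=\beta(t-t'). \tag{2.1}$$

At a point of $\mathcal F^0$, a search direction is a solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=r. \tag{2.2}$$

The first two equations give $\Delta x^T\Delta s=0$. Squaring the third, dividing by $xs$ and summing, we obtain

$$\sum_i\frac{r_i^2}{x_is_i}=\sum_i\Big(\frac{s_i}{x_i}\Delta x_i^2+\frac{x_i}{s_i}\Delta s_i^2\Big)\ge2\|\Delta x\Delta s\|_1. \tag{2.3}$$

In particular $r=0$ forces $\Delta x=\Delta s=0$, and then $\Delta y=0$ by the rank assumption. So the square system (2.2) has a unique solution for every $r$.

The update parameter of [6, (3.15)] is

$$\theta(t)=\frac{\big(27\sqrt2-t\,\phi(2t/3)\big)\gamma}{27\sqrt2\,\big(\varphi(t)\beta+\gamma\big)},\qquad 0<t\le1, \tag{2.4}$$

where

$$\phi(\delta)=\big(R(\delta)+R(\delta)^3\big)\Big(1+\frac{\sqrt2}{\delta}\Big),\qquad R(\delta)=\Big(\frac1{(1+\delta)^2}-\frac{\delta^2}4\Big)^{-1/2},$$

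$$\varphi(t)=\Big(\frac1{(1-2t/3)^2}+\frac{t^2}9\Big)^{1/2}.$$

Two directions appear in [6]. The pseudocode of its Algorithm 1 prescribes system [6, (2.5)], which is the scaled form of (2.2) with the **Newton** right-hand side

$$r=w(t)-xs. \tag{2.5}$$

The lemmas of [6] work instead with system [6, (2.6)], derived from the kernel function $\frac12(t-1/t)^2$. Its scaled right-hand side is $v^{-3}-v$, where $v=\sqrt{xs/w(t)}$. In (2.2) this is the **kernel** right-hand side

$$r=\frac{w(t)^2}{xs}-xs. \tag{2.6}$$

We prove (1.2) for the algorithm as prescribed, with (2.5). No proof can exist for (2.6), since with that direction the algorithm need not terminate.

The argument in [6] passes through seven lemmas and an invariance theorem for a shrinking neighborhood. Ours uses no scaled variables and no kernel-based proximity function. It keeps the plain residual below the constant $\gamma/3$, and the rate follows from one linear recursion.

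Several ingredients are known. The path $w(t)$ and the use of the unscaled residual $\|xs-w(t)\|$ come from Potra [9], whose neighborhood has width proportional to $t$. Tracking a sequence of targets for $xs$ by Newton steps is the target-following method of Jansen, Roos, Terlaky and Vial [7]. Inequality (2.3) is a form of the standard estimate of the second-order term [10]. A recent short analysis for unweighted problems is given in [8, Section 4]. These papers and [1, 2, 3] use other update rules, and we know of no earlier valid proof of (1.2) for the rule (2.4).

Section 3 contains the whole proof. Section 4, which is not needed for it, treats the kernel direction. Section 5 concludes.

**Conventions.** Products, quotients, powers, absolute values and inequalities of vectors are componentwise. The vector of ones is $e$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$-norm, and $\min x$, $\max x$ for the extreme components of $x$.

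## 3. Analysis of the algorithm

We restate the algorithm of [6], correcting the loop test, which is printed there with the inequality reversed. Its initial proximity condition is omitted because it holds automatically: $x^0s^0=w(1)$.

> **Algorithm 1.**
>
> **Input:** $\varepsilon>0$ and $(x^0,y^0,s^0)\in\mathcal F^0$ with $x^0s^0\ge w$. Set $t_0=1$ and $k=0$.
>
> **while** $\|x^ks^k-w\|>\varepsilon$ **do**
>
> 1. Solve (2.2) at $(x^k,y^k,s^k)$ with $r=w(t_k)-x^ks^k$.
> 2. Set $(x^{k+1},y^{k+1},s^{k+1})=(x^k,y^k,s^k)+(\Delta x,\Delta y,\Delta s)$.
> 3. Set $t_{k+1}=(1-\theta(t_k))t_k$ and increase $k$ by one.
>
> **end**

The formula (2.4) enters the proof only through the following bounds.

**Lemma 3.1.** *Let $\theta_*=\dfrac{6\gamma}{116\beta+39\gamma}$. For $0<t\le1$,*

$$\theta_*\le\theta(t)<1,\qquad \beta t\,\theta(t)\le\gamma/3.$$

*Proof.* On $[0,1]$ the function $R=R(2t/3)$ increases from $1$ to $15/\sqrt{56}<2.01$. Hence $t\phi(2t/3)=(R+R^3)(t+3/\sqrt2)$ lies between $3\sqrt2$ and $32$. Also $38<27\sqrt2<39$ and $27\sqrt2\,\varphi(t)\le27\sqrt2\,\varphi(1)=18\sqrt{41}<116$. Therefore

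$$\theta_*\le\theta(t)\le\frac89\cdot\frac{\gamma}{\varphi(t)\beta+\gamma}<1.$$

Since $1/\varphi(t)\le1-2t/3$, we get $\beta t\theta(t)\le\frac89\gamma\,t(1-2t/3)\le\frac89\cdot\frac38\gamma=\gamma/3$. $\square$

### 3.1. Feasibility analysis

**Lemma 3.2.** *Let $(x,y,s)\in\mathcal F^0$ and $u\ge\gamma e$. Suppose that $\|xs-u\|\le\frac23\gamma\le\min(xs)$. Then the full step with $r=u-xs$ gives a point $(x^+,y^+,s^+)\in\mathcal F^0$, and*

$$\|x^+s^+-u\|\le\tfrac12\|xs-u\|.$$

*Proof.* We have $x^+s^+=u+\Delta x\Delta s$, so (2.3) gives

$$\|x^+s^+-u\|\le\frac{\|xs-u\|^2}{2\min(xs)}\le\frac12\|xs-u\|\le\frac\gamma3.$$

Thus $x^+s^+>0$, and $x_i^+$ and $s_i^+$ have the same sign for each $i$. That sign is positive, because $sx^++xs^+=xs+u>0$. The linear constraints are preserved by (2.2). $\square$

### 3.2. Convergence analysis

Put $t_{-1}=1$, and let

$$E_k=\|x^ks^k-w(t_{k-1})\|$$

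be the amount by which the $k$-th iterate misses the target it was aimed at.

**Lemma 3.3.** *Every iterate of Algorithm 1 lies in $\mathcal F^0$ and satisfies $E_k\le\gamma/3$. Moreover,*

$$E_{k+1}\le\tfrac12\big(E_k+\beta(t_{k-1}-t_k)\big). \tag{3.1}$$

*Proof.* We use induction, starting from $E_0=0$. Suppose that the $k$-th iterate lies in $\mathcal F^0$ and $E_k\le\gamma/3$. By (2.1) and Lemma 3.1,

$$\min(x^ks^k)\ge\gamma-E_k\ge\tfrac23\gamma,\qquad \|x^ks^k-w(t_k)\|\le E_k+\beta(t_{k-1}-t_k)\le\tfrac23\gamma.$$

Lemma 3.2 with $u=w(t_k)$ shows that the next iterate lies in $\mathcal F^0$ and that (3.1) holds. Hence $E_{k+1}\le\gamma/3$. $\square$

### 3.3. Complexity analysis

**Theorem 3.4.** *Let $A$ have full row rank, let $w>0$, and let $(x^0,y^0,s^0)\in\mathcal F^0$ satisfy $x^0s^0\ge w$. The iterates of Algorithm 1, with $\theta$ given by (2.4), are strictly feasible and satisfy*

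$$\|x^ks^k-w\|\le\Big(\beta+\frac\gamma2\Big)(1-\theta_*)^k. \tag{3.2}$$

*If $\varepsilon\ge\beta$, the algorithm stops at once. Otherwise it stops with $\|xs-w\|\le\varepsilon$ after a number of iterations that is at most (1.2).*

*Proof.* Strict feasibility is part of Lemma 3.3. Let $G_k=E_k+\beta t_{k-1}$, so that $\|x^ks^k-w\|\le G_k$ by (2.1). Adding $\beta t_k$ to both sides of (3.1) gives

$$G_{k+1}\le\tfrac12(G_k+\beta t_k).$$

Put $C=\beta+\gamma/2$ and $q=1-\theta_*$. Then $G_0=\beta\le C$, $t_k\le q^k$ and $C\theta_*\le\gamma/4$. If $G_k\le Cq^k$, then

$$G_{k+1}\le\tfrac12(C+\beta)q^k=\Big(C-\frac\gamma4\Big)q^k\le Cq^{k+1}.$$

This proves (3.2). Since $q\le\exp(-\theta_*)$, for $\varepsilon<\beta$ the algorithm stops after at most $\lceil\theta_*^{-1}\log(C/\varepsilon)\rceil$ iterations. This number is at most (1.2), because $\gamma\le\max(x^0s^0)$. $\square$

This proves Theorem 3.9 of [6] for the prescribed direction, with $\gamma$ in place of the larger or equal quantity $\max(x^0s^0)$.

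## 4. The kernel direction

The right-hand side (2.6) is twice that of Newton's method for the equation $(xs)^2=w(t)^2$. To first order, a full step therefore reverses the error instead of reducing it. The gap in [6] lies just before its Theorem 3.8. There the proximity measure is divided by $3$, while the estimate [6, (3.8)], proved for the undivided measure, continues to be used. The following example shows that the gap cannot be closed.

**Proposition 4.1.** *For $W>1$, take $c=0$ and*

$$A=\begin{pmatrix}1&1&0\\0&0&1\end{pmatrix},\qquad b=\begin{pmatrix}2\\1\end{pmatrix},\qquad w=(1,1,W)^T,$$

$$x^0=e,\qquad y^0=-(1,W+1)^T,\qquad s^0=(1,1,W+1)^T.$$

*These data satisfy the hypotheses of Theorem 3.4. For all but countably many $W$, the iteration of Algorithm 1 with (2.6) in place of (2.5) satisfies $\inf_k\|x^ks^k-w\|>0$. Hence it never stops if $\varepsilon$ is small enough.*

*Proof.* Here $\beta=\gamma=1$, so the sequence $t_k$ does not depend on $W$, and $w(t)=(1,1,W+t)^T$. For $r=(0,0,r_3)^T$, the solution of (2.2) at $x=e$ has $\Delta x=0$ and $\Delta s=r$. By induction, $x^k=e$ and $s^k=(1,1,\sigma_k)^T$, where

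$$\sigma_0=\sigma_1=W+1,\qquad \sigma_{k+1}=\frac{(W+t_k)^2}{\sigma_k}.$$

Taking logarithms gives $\log(\sigma_k/W)=(-1)^{k-1}L_k(1/W)$ for $k\ge1$, where

$$L_k(z)=\log(1+z)+2\sum_{j=1}^{k-1}(-1)^j\log(1+t_jz).$$

Since $0<t_j\le(1-\theta_*)^j$, the sums are uniformly bounded and converge uniformly on the complex disc $|z|\le1$. Thus every $L_k$, and also their limit $L_\infty$, is holomorphic in $|z|<1$ and tends to $-\infty$ as $z$ decreases to $-1$. None of these functions vanishes identically, so together they have only countably many zeros.

If $1/W$ is not one of these zeros, the numbers $|\log(\sigma_k/W)|$ are all positive and have a positive limit. Therefore $\|x^ks^k-w\|=|\sigma_k-W|$ is bounded away from zero. $\square$

Dividing (2.6) by two gives the direction that Darvay's transformation technique [4] associates with the square function. For it the theorem holds with no other change.

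**Proposition 4.2.** *Theorem 3.4 remains true if Algorithm 1 uses*

$$r=\frac12\Big(\frac{w(t_k)^2}{x^ks^k}-x^ks^k\Big).$$

*Proof.* We first sharpen the last bound of Lemma 3.1. Since $R(\delta)\ge1+\delta$,

$$\phi(\delta)\ge(2+4\delta+3\delta^2)\Big(1+\frac{\sqrt2}\delta\Big)\ge2+4\sqrt2+(4+3\sqrt2)\delta+\frac{2\sqrt2}\delta\ge6+8\sqrt2>12\sqrt2.$$

Apply the arithmetic–geometric mean inequality to $t$, $1-\frac{2t}3$ and $\frac34-\frac t3$, whose sum is $\frac74$. With (2.4), this gives

$$\beta t\theta(t)\le\gamma\,t\Big(1-\frac{2t}3\Big)\Big(1-\frac{4t}9\Big)\le\frac43\Big(\frac7{12}\Big)^3\gamma<\frac{4\gamma}{15}.$$

We now show by induction that the $k$-th iterate lies in $\mathcal F^0$ and satisfies

$$E_k\le\frac{4\gamma}{15},\qquad x^ks^k\ge w(t_{k-1})-\frac\gamma{10}e. \tag{4.1}$$

This is clear for $k=0$. Assume it for $k$, and write $x=x^k$, $s=s^k$, $p=xs$, $u=w(t_k)$ and $\rho=\|p-u\|$. By (2.1),

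$$\rho\le E_k+\beta(t_{k-1}-t_k)\le\frac{8\gamma}{15},\qquad p\ge\frac9{10}u\ge\frac{9\gamma}{10}e.$$

Hence $|r|=\frac12(e+u/p)|u-p|\le\frac{19}{18}|u-p|$. Define the nonnegative vectors

$$H=\frac{(u-p)^2}{2p},\qquad P=\frac{r^2}{4p},\qquad Q=\frac{(s\Delta x-x\Delta s)^2}{4p}.$$

Then $\Delta x\Delta s=P-Q$ and $x^+s^+-u=(H+P)-Q$. Since $\Delta x^T\Delta s=0$, we have

$$\|Q\|_1=\|P\|_1\le\frac14\Big(\frac{19}{18}\Big)^2\frac{10\rho^2}{9\gamma}\le\frac{5\rho^2}{16\gamma},\qquad \|H\|_1\le\frac{5\rho^2}{9\gamma}.$$

The vectors $H+P$ and $Q$ have a nonnegative inner product, so

$$E_{k+1}\le\sqrt{\Big(\frac59+\frac5{16}\Big)^2+\Big(\frac5{16}\Big)^2}\;\frac{\rho^2}\gamma\le\frac{15\rho^2}{16\gamma}\le\frac\rho2\le\frac{4\gamma}{15}.$$

Also $x^+s^+\ge u-Q\ge u-\frac{4\gamma}{45}e>0$ and $sx^++xs^+=\frac12(3p+u^2/p)>0$. As in Lemma 3.2, the new iterate lies in $\mathcal F^0$, and it satisfies (4.1).

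The inequality $E_{k+1}\le\rho/2$ gives (3.1). The proof of Theorem 3.4 now applies unchanged. $\square$

## 5. Conclusion

For positive weights and a strictly feasible start with $x^0s^0\ge w$, the iteration bound of [6] follows from two facts. The target moves by at most $\gamma/3$ per iteration, and each Newton step halves the distance to it. The same bound holds for half of the kernel direction of [6]. With the full kernel direction, the method can fail to converge.
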